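\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{method}{Method}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{An order barrier for linearly implicit Runge--Kutta schemes with pointwise predicted potentials for repulsive space fractional Schrödinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

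\begin{abstract}
Linearly implicit schemes reduce a time step for the cubic space fractional Schrödinger equation to one linear system with Toeplitz-plus-diagonal blocks. We ask which of these schemes preserve the stability of ground states when the nonlinearity is repulsive. We consider mass-conserving Runge--Kutta methods with positive weights whose coefficient matrix has its spectrum in the open right half-plane, such as the Gauss methods. The potential is predicted at each grid point from earlier steps and stages, by a consistent zero-stable recursion with fixed real coefficients and without the root $1$. We prove an analogue of Dahlquist's second barrier. Such a scheme can avoid growing modes at the constant state on all periodic grids, without a restriction $\tau=\cO(h^\alpha)$, only if its principal root has order at most two and its recursion has the undamped root $-1$. For damped recursions the spurious growth rates satisfy a sum rule that is the same for all schemes, and they do not vanish as $\tau\to0$. The barrier is sharp. We characterize the unconditionally spectrally stable Crank--Nicolson schemes driven by past densities, and they include Besse's relaxation scheme. In contrast, the usual three-level conservative scheme has a growing mode, for every step size, at every Dirichlet ground state of sufficiently large mass.

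\bigskip
{\bf Key words.} fractional derivative, linearly implicit scheme, nonlinear Schrödinger equations, order barrier, positive real function, repulsive nonlinearity

\bigskip
{\bf MSC codes.} 65M12, 65M06, 65L06, 65L20, 35Q55
\end{abstract}

\section{Introduction}\label{sec-intro}

Fractional Schrödinger equations describe waves whose dispersion is a fractional power of the Laplacian \cite{Laskin}. A standard model with two interacting components is the system of space fractional coupled nonlinear Schrödinger (CNLS) equations
\begin{align}\label{cnls}
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\frac{\alpha}{2}}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\frac{\alpha}{2}}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}
\end{align}
where $1<\alpha\le2$, $\gamma>0$ and $\beta\ge0$. We are concerned with the repulsive case $\rho<0$.

Explicit Runge--Kutta methods for (\ref{cnls}) need a time step $\tau=\cO(h^\alpha)$, where $h$ is the mesh size. Fully implicit methods lead to large nonlinear systems. Linearly implicit schemes are meant to avoid both costs: they predict the nonlinear potential from known values and then solve one linear system. For the linearly implicit conservative difference (LICD) scheme of Wang, Xiao and Yang \cite{WXY}, a fractional version of the scheme of Fei et al.\ \cite{Fei}, this system is Toeplitz-plus-diagonal. Zhang, Yang and Chen \cite{ZYC} constructed a splitting iteration and a circulant-based preconditioner for it in the repulsive case. Such solvers matter most when $\tau h^{-\alpha}$ is large. This leads to the question of the present paper: which linearly implicit schemes are stable in that regime, and how accurate can they be?

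On bounded time intervals the theory is favourable. The extrapolated Crank--Nicolson scheme converges without a step restriction \cite{JWang}. Besse's relaxation scheme \cite{Besse} conserves the mass and an energy, and has order two \cite{BDDL}. Dujardin and Lacroix-Violet \cite{DL1,DL2} constructed linearly implicit Runge--Kutta schemes of arbitrary order, including mass-conserving ones. In computations, however, these schemes are not equally reliable. Henning and Wärnegård \cite{HW} reported energy blow-up for the extrapolated scheme and found that relaxation performed best.

Stability over long times has been studied one scheme at a time, by linearizing at plane waves. This approach was used for the split-step method in \cite{WH,FGL}. The work closest to ours is that of Dahlby and Owren \cite{DO}. For $\alpha=2$ they showed that the schemes of Besse and of Fei et al.\ have very different plane wave stability, and they proposed a more stable variant of the latter. We know of no result that covers a general class of linearly implicit schemes or that bounds their order.

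We study the class defined in Method \ref{method}. It combines a mass-conserving Runge--Kutta method of Gauss type, with any number of stages, and a pointwise prediction of the potential with real coefficients and any finite recursion length. Stability means the absence of exponentially growing modes of the linearized scheme, and order is measured by the principal root. The results are as follows.
\begin{itemize}
\item A scheme of this class that is stable at the periodic constant state without a restriction $\tau=\cO(h^\alpha)$ has order at most two. It also has an odd number of stages, and its prediction recursion has the root $-1$ (Theorem \ref{thm-barrier}). Thus damping all parasitic roots, which is the natural design for a convergence proof, always destroys stability.
\item If the recursion is damped, the growth rates obey an exact sum rule in the limit $\tau\to0$. When $\tau h^{-\alpha}$ is large, suitable perturbations of vanishing energy acquire unbounded energy within time $\cO(\log(1/\tau))$ (Theorem \ref{thm-damped}).
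\item A Crank--Nicolson scheme whose prediction uses past densities is unconditionally stable if and only if a certain rational function is positive real. It is then stable at every ground state, also for the Toeplitz discretization (Theorem \ref{thm-class}). Relaxation meets the criterion, so order two is attained.
\item The LICD scheme, which lies outside the class, is unstable for every $\tau$ at all Dirichlet ground states above an explicit mass (Theorem \ref{thm-licd}).
\end{itemize}

The idea of turning stability into the positivity of an analytic function is Dahlquist's \cite{Dahlquist}, and our sum rule is a relation of Kramers--Kronig or Bode type \cite{Bode}. The classical barriers \cite{Dahlquist,WHN} do not limit the order here, since the underlying Gauss methods are A-stable and of arbitrarily high order. The obstruction comes from the prediction. Because the prediction uses only the past, the nonlinear frequency shift of a mode is analytic in a half-plane as a function of the linear frequency. We apply positivity to the first two terms of this shift.

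Section \ref{sec-disc} introduces the schemes, and Section \ref{sec-barrier} proves the barrier. Damped recursions are treated in Section \ref{sec-damped}, one-stage schemes in Section \ref{sec-one}, and the LICD scheme in Section \ref{sec-licd}. Section \ref{sec-concl} discusses the limits of the results.

\section{Discretization of the repulsive equations}\label{sec-disc}

The subspace $v=u$ is invariant for (\ref{cnls}) and for any scheme that treats the two components alike. An instability on this subspace is an instability of the coupled scheme. We therefore put $\kappa=-\rho(1+\beta)>0$ and consider the semi-discrete equation
\begin{align}\label{nls}
\imath u_t=Lu+\kappa|u|^2u,\qquad u(t)\in\mathbb{C}^M,
\end{align}
on an interval of length $\ell$. Products of grid functions are pointwise, and $\langle u,v\rangle=h\sum_ju_j\bar v_j$.

Let $c_j$ be the Fourier coefficients of $|2\sin(\theta/2)|^\alpha$, which are the weights of the fractional centered difference. They satisfy $c_j\le0$ for $j\ne0$ and $\sum_jc_j=0$. For Dirichlet conditions, $h=\ell/(M+1)$ and $L$ is the Toeplitz matrix $\gamma h^{-\alpha}[c_{i-j}]$. For periodic conditions, $h=\ell/M$ and $L$ is the circulant matrix of the periodized weights, with eigenvalues
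\begin{align}\label{eigs}
\lambda_j=\gamma\,|2h^{-1}\sin(\pi j/M)|^\alpha .
\end{align}
Both matrices are \emph{admissible}, by which we mean real, symmetric and irreducible, with nonpositive off-diagonal entries and nonnegative row sums.

A \emph{ground state} is a positive vector $\varphi$ with $(L+\kappa\varphi^2)\varphi=\mu\varphi$ for some real $\mu$. Minimizing the energy $\langle Lu,u\rangle+\frac\kappa2\||u|^2\|^2$ at fixed mass $\|u\|^2$ gives one for every positive mass. In the periodic case each positive constant is a ground state, with $\mu=\kappa\varphi^2$.

\begin{lemma}\label{lem-ground}
Let $L$ be admissible, let $\varphi$ be a ground state, and put $K=L+\kappa\diag(\varphi^2)-\mu I$. Then $\kappa\varphi^2\le\mu$ pointwise, and $K$ is positive semi-definite with kernel spanned by $\varphi$. The excess energy
\begin{align*}
\mathcal{H}(u)=\langle Ku,u\rangle+\tfrac\kappa2\bigl\||u|^2-\varphi^2\bigr\|^2
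\end{align*}
is conserved by (\ref{nls}), and it vanishes only at the points $e^{\imath\theta}\varphi$.
\end{lemma}
{\em Proof.} At a maximum point of $\varphi$ we have $L\varphi\ge0$, which gives the first claim. The second follows from $K\varphi=0$ and the Perron--Frobenius theorem. Finally, $\mathcal{H}$ is the energy minus $\mu$ times the mass, plus a constant. $\hfill\square$

\medskip
Ground states of (\ref{nls}) are thus orbitally stable for all times, and any growing mode of a scheme is spurious. In what follows, $\one$ denotes a vector of ones.

\begin{method}[Linearly implicit Runge--Kutta scheme]\label{method}
Let $A\in\mathbb{R}^{k\times k}$ and $b\in\mathbb{R}^k$. At step $n$, first compute the real potentials $\mathbf{V}^n=(V^n_1,\dots,V^n_k)$, separately at each grid point, from the prediction rule
\begin{align}\label{rule}
\sum_{l=0}^m\Theta_l\mathbf{V}^{n-l}=\kappa\,\mathcal{F}(u^n,\dots,u^{n-m},\mathbf{U}^{n-1},\dots,\mathbf{U}^{n-m}).
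\end{align}
Here $\Theta_l\in\mathbb{R}^{k\times k}$, $\Theta_0=I$, and $\mathcal{F}_i(y)=y^*Q_iy$ with real symmetric matrices $Q_1,\dots,Q_k$. Then solve a linear system for the stages $\mathbf{U}^n=(U^n_1,\dots,U^n_k)$ and update:
\begin{align}\label{rk}
U^n_i=u^n-\imath\tau\sum_{j=1}^kA_{ij}(L+V^n_j)U^n_j,\qquad
u^{n+1}=u^n-\imath\tau\sum_{j=1}^kb_j(L+V^n_j)U^n_j.
\end{align}
The coefficients do not depend on $\tau$ or $h$. With $B=\diag(b)$ and $\Theta(z)=\sum_l\Theta_lz^{-l}$, we assume:
\begin{itemize}
\item[\rm(A1)] $b_i>0$, $b^\top\one=1$, $BA+A^\top B=bb^\top$, and the eigenvalues of $A$ have positive real parts;
\item[\rm(A2)] $\Theta(1)$ is invertible and $\mathcal{F}(\one)=\Theta(1)\one$;
\item[\rm(A3)] $\Theta(z)^{-1}$ has no poles in $|z|>1$ and at most simple poles on $|z|=1$.
\end{itemize}
\end{method}

The matrix identity in (A1) is Cooper's condition \cite{Cooper}, which makes the scheme conserve mass. All Gauss methods satisfy (A1). Assumption (A2) says that a constant history determines the correct potential, and (A3) is the usual root condition. We call the rule \emph{damped} if $\det\Theta(z)\ne0$ for $|z|\ge1$.

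\begin{remark}
For $k=1$, (\ref{rk}) is the Crank--Nicolson scheme with potential $V^n$. The damped rule $V^n=\kappa|\frac32u^n-\frac12u^{n-1}|^2$ gives the extrapolated scheme. The undamped rule $V^n+V^{n-1}=2\kappa|u^n|^2$ gives the relaxation scheme. The stable rules with real coefficients constructed in \cite{DL1} satisfy (A2) and (A3), with $m=1$ and $\mathcal{F}$ depending only on $|u^n|^2$. Those called strongly stable there are damped.
\end{remark}

Put $G(x)=(I+\imath xA)^{-1}$, and let $r(x)=1-\imath x\,b^\top G(x)\one$ be the stability function. By (A1), $A-\one b^\top=-B^{-1}A^\top B$, and hence
\begin{align}\label{blaschke}
r(x)=\frac{\det(I-\imath xA)}{\det(I+\imath xA)}=(-1)^k\prod_{j=1}^k\frac{x-\bar x_j}{x-x_j},
\end{align}
where the poles $x_j$ lie in the open upper half-plane $\mathbb{C}_+$. Consequently $r(-x)=1/r(x)$ and $|r|=1$ on $\mathbb{R}$. On each bounded subset of $\mathbb{C}_+$ we have $\log|r(x)|\ge c\Im x$ for some $c>0$. The functions $r(x)^{-1}$, $r(x)^{-1}G(x)$ and $G(-x)$ have no poles in the closure of $\mathbb{C}_+$. As $x\to\infty$,
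\begin{align}\label{infty}
r(x)=(-1)^k\Bigl(1+\frac{2\imath\tr A^{-1}}{x}\Bigr)+\cO(x^{-2}),\qquad G(x)=\frac{A^{-1}}{\imath x}+\cO(x^{-2}),
\end{align}
and $\tr A^{-1}>0$.

\section{The order barrier}\label{sec-barrier}

In this section the boundary conditions are periodic, $\varphi$ is constant, and $\epsilon=\tau\mu$.

\subsection{Linearization and statement of the theorem}

We first find the discrete counterpart of the solution $\varphi e^{-\imath\mu t}$, in the form
\begin{align}\label{background}
u^n=\varphi e^{-\imath n\vartheta},\qquad \mathbf{U}^n=u^n\mathbf{e},\qquad \mathbf{V}^n=\mu\mathbf{v}.
\end{align}
For real $\mathbf{v}$, (\ref{rk}) gives $\mathbf{e}=(I+\imath\epsilon A\diag\mathbf{v})^{-1}\one$ and $e^{-\imath\vartheta}=1-\imath\epsilon b^\top\diag(\mathbf{v})\mathbf{e}$. The angle $\vartheta$ is real by mass conservation. The rule (\ref{rule}) becomes $\Theta(1)\mathbf{v}=\mathcal{F}(y)$, where $y$ lists the quantities $e^{\imath l\vartheta}$ and $e^{\imath l\vartheta}\mathbf{e}$. At $\epsilon=0$ we have $y=\one$ for every $\mathbf{v}$. By (A2) and the implicit function theorem there is a unique solution $\mathbf{v}(\epsilon)$ near $\one$, and it is analytic in $\epsilon$.

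Changing the sign of $\epsilon$ conjugates $y$, and $\mathcal{F}(\bar y)=\mathcal{F}(y)$. Hence $\mathbf{v}$ is even in $\epsilon$ and $\vartheta$ is odd. With $E=\diag\mathbf{e}$, it follows that
\begin{align}\label{bgexp}
\mathbf{v}=\one+\cO(\epsilon^2),\qquad\vartheta=\epsilon+\cO(\epsilon^3),\qquad E=I-\imath\epsilon\diag(A\one)+\cO(\epsilon^2).
\end{align}

Let $\chi$ be a real eigenvector of $L$ with eigenvalue $\lambda$. Perturb (\ref{background}) to
\begin{align*}
u^n=\varphi e^{-\imath n\vartheta}(1+a^n\chi),\qquad
\mathbf{U}^n=\varphi e^{-\imath n\vartheta}(\mathbf{e}+\mathbf{a}^n\chi),\qquad
\mathbf{V}^n=\mu(\mathbf{v}+\mathbf{W}^n\chi).
\end{align*}
With $x=\tau(\lambda+\mu)$ and $\Lambda=xI+\epsilon\diag(\mathbf{v}-\one)$, the linearized scheme is
\begin{equation}\label{lin}
\begin{aligned}
\mathbf{a}^n&=a^n\one-\imath A(\Lambda\mathbf{a}^n+\epsilon E\mathbf{W}^n),\\
e^{-\imath\vartheta}a^{n+1}&=a^n-\imath b^\top(\Lambda\mathbf{a}^n+\epsilon E\mathbf{W}^n),\\
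\sum_{l=0}^m\Theta_l\mathbf{W}^{n-l}&=2\Re\Bigl(\sum_{l=0}^mf_l(\epsilon)a^{n-l}+\sum_{l=1}^mF_l(\epsilon)\mathbf{a}^{n-l}\Bigr).
\end{aligned}
\end{equation}
The vectors $f_l$ and matrices $F_l$ consist of entries of the rows $y^*Q_i$, multiplied by $e^{\imath l\vartheta}$. They are analytic in $\epsilon$ and are conjugated when a real $\epsilon$ changes sign. By (A2),
\begin{align}\label{consist}
\sum_lf_l(0)+\sum_lF_l(0)\one=\Theta(1)\one.
\end{align}

We treat $(a_+,\mathbf{a}_+)=(a,\mathbf{a})$ and $(a_-,\mathbf{a}_-)=(\bar a,\bar{\mathbf{a}})$ as independent unknowns. The equations for the second pair follow from those for the first by the substitution $(x,\epsilon)\mapsto(-x,-\epsilon)$. Then (\ref{lin}) is a linear recursion for the stored values, and we denote its transition matrix by $\cM(x,\epsilon)$. This matrix is analytic in $(x,\epsilon)$ for small $\epsilon$ and for complex $x$ in any compact set that avoids the poles of $G(\pm x)$. For real arguments, its spectrum is symmetric about the real axis and $\cM(-x,-\epsilon)=\overline{\cM(x,\epsilon)}$.

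The matrix $\cM(x,0)$ is block triangular. Its eigenvalues are $r(x)$, $r(x)^{-1}$, the zeros of $\det\Theta$, and possibly $0$. All but the first two are independent of $x$, lie in the closed unit disc, and differ from $1$.

The same linearization of (\ref{nls}) is $\imath a_t=\lambda a+\mu(a+\bar a)$. Its frequencies are $\pm\omega$, where $\omega=\sqrt{\lambda(\lambda+2\mu)}$, so that $\tau\omega=\sqrt{x^2-\epsilon^2}$. We write $\spr$ for the spectral radius.

\begin{definition}\label{def}
Method \ref{method} is \emph{stable at the constant state} if, for every $X>0$, there are arbitrarily small $\epsilon>0$ such that $\spr\cM(x,\epsilon)\le1$ for all $\epsilon<x\le X$. It has \emph{order at least $p$} if, for all fixed $\lambda,\mu>0$, the matrix $\cM(\tau(\lambda+\mu),\tau\mu)$ has an eigenvalue $e^{-\imath\tau\omega}+\cO(\tau^{p+1})$.
\end{definition}

\begin{theorem}\label{thm-barrier}
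Suppose that Method \ref{method}, with assumptions (A1)--(A3), is stable at the constant state. Then
\begin{itemize}
\item[(a)] $k$ is odd and $\det\Theta(-1)=0$;
\item[(b)] the method does not have order three or higher.
\end{itemize}
\end{theorem}

\begin{remark}
Both requirements in Definition \ref{def} are weak ones.
\begin{itemize}
\item[1.] If the stability requirement fails, there is a fixed $X$ such that, for every small $\tau$, a nonempty open set of values $\lambda<X/\tau$ carries growing modes. By (\ref{eigs}), the numbers $(\lambda_j/\gamma)^{1/\alpha}$ have gaps of at most $2\pi/\ell$. On a sufficiently long interval, every grid with $\tau\lambda_{\max}(L)\ge X$ therefore has a growing mode. Avoiding this requires $\tau=\cO(h^\alpha)$.
\item[2.] As in \cite{WHN}, only the principal root is required to be accurate. This follows from order $p\ge1$ in the usual sense, that is, from a local error $\cO(\tau^{p+1})$ relative to a smooth starting procedure that keeps $u^0$ and commutes with phase rotations and grid shifts. Indeed, by (A2) the starting values for $\varphi$ are then within $\cO(\tau^{p+1})$ of (\ref{background}). Differentiating the local error at $\varphi$ shows that the two-dimensional part of $\cM$ with eigenvalues near $1$ is similar to the exact linearized flow plus $\cO(\tau^{p+1})$.
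\end{itemize}
\end{remark}

\subsection{Three lemmas}

Call $x$ \emph{regular} if it is not a pole of $G(\pm x)$ and $r(x)$ is a simple eigenvalue of $\cM(x,0)$. All but finitely many $x\in\mathbb{C}$ are regular. Near a regular point, this eigenvalue continues analytically in $\epsilon$, and we write it as
\begin{align}\label{root}
z(x,\epsilon)=e^{\imath\vartheta}r(x)e^{-\imath\Phi},\qquad\Phi=\epsilon\phi_1(x)+\epsilon^2\phi_2(x)+\cO(\epsilon^3).
\end{align}
The expansion is uniform on compact sets of regular points. For real $\epsilon$ it gives
\begin{align}\label{modulus}
\log|z|=\log|r|+\Im\Phi.
\end{align}
The first lemma uses the fact that the rule involves only past values.

\begin{lemma}\label{lem-analytic}
\begin{itemize}
\item[(a)] The function $\phi_1$ is rational, has no poles in $\mathbb{C}_+\cup\{0,\infty\}$, and satisfies $\phi_1(0)=1$ and $\phi_1(-\bar x)=\overline{\phi_1(x)}$. If $\det\Theta((-1)^k)\neq0$, then $\phi_1(\infty)=0$. If the rule is damped, $\phi_1$ has no real poles.
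\item[(b)] Suppose that $\phi_1\equiv1$. Then $\phi_2$ is rational, has no poles in $\mathbb{C}_+$, and satisfies $\phi_2(-\bar x)=-\overline{\phi_2(x)}$ and
\begin{align*}
\phi_2(x)=-\frac{x}{4\tr A^{-1}}+\cO(1)\qquad\text{as }x\to\infty.
\end{align*}
\end{itemize}
\end{lemma}
{\em Proof.} By (\ref{bgexp}), replacing $\Lambda$ with $xI$ changes $\cM$, and hence a simple eigenvalue, by $\cO(\epsilon^3)$. We make this replacement. Put
\begin{align*}
f(z,\epsilon)=\Theta(z)^{-1}\sum_{l=0}^mf_l(\epsilon)z^{-l},\qquad
F(z,\epsilon)=\Theta(z)^{-1}\sum_{l=1}^mF_l(\epsilon)z^{-l},\qquad C=f+FG(x)\one.
\end{align*}
A superscript $\pm$ means evaluation at $(\pm x,\pm\epsilon)$ with the same $z$. For a solution proportional to $z^n$, the equations (\ref{lin}) become
\begin{gather*}
\mathbf{a}_\pm=G^\pm(a_\pm\one\mp\imath\epsilon AE^\pm\mathbf{W}),\qquad
(e^{\mp\imath\vartheta}z-r(\pm x))a_\pm=\mp\imath\epsilon\,b^\top G^\pm E^\pm\mathbf{W},\\
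\mathbf{W}=f^+a_++F^+\mathbf{a}_++f^-a_-+F^-\mathbf{a}_-.
\end{gather*}
For the root (\ref{root}) we may normalize $a_+=1$. Put $g^\top=r(x)^{-1}b^\top G(x)$. Eliminating $a_-$ and $\mathbf{a}_\pm$ leaves
\begin{align}\label{reduced}
e^{-\imath\Phi}-1=-\imath\epsilon\,g^\top E\mathbf{W},\qquad\mathbf{W}=C^++\imath\epsilon\,\mathcal{K}\mathbf{W},
\end{align}
where
\begin{align*}
\mathcal{K}=F^-G^-AE^--F^+G^+AE^++\frac{C^-\,b^\top G^-E^-}{e^{\imath\vartheta}z-r^{-1}}.
\end{align*}
We expand (\ref{reduced}), using (\ref{bgexp}) and $z=r\,(1+\imath\epsilon(1-\phi_1))+\cO(\epsilon^2)$. With all quantities evaluated at $z=r(x)$ and $\epsilon=0$, the result is
\begin{align}
\phi_1&=g^\top C,\label{phi1}\\
\phi_2&=\tfrac{\imath}{2}\phi_1^2+g^\top\bigl[\partial_\epsilon C+\imath(1-\phi_1)z\partial_zC+\imath\mathcal{K}C-\imath\diag(A\one)C\bigr].\nonumber
\end{align}
If $\phi_1\equiv1$, the term with $\partial_zC$ disappears, and
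\begin{align}\label{phi2}
\phi_2=\frac\imath2+g^\top\bigl[\partial_\epsilon C+\imath F(G^--G^+)AC-\imath\diag(A\one)C\bigr]+\imath\,\frac{(g^\top C^-)(b^\top G^-C)}{r-r^{-1}}.
\end{align}

These expressions are rational in $x$. By (A3), the functions $f$ and $zF$ and their $\epsilon$-derivatives are analytic in $z^{-1}$ for $|z^{-1}|<1$. Every factor $G(x)$ in (\ref{phi1}) and (\ref{phi2}) is therefore accompanied by a factor $r^{-1}$. The properties listed after (\ref{blaschke}) show that there are no poles in $\mathbb{C}_+$, and that $\phi_1$ has none on $\mathbb{R}$ if the rule is damped. By (A2) and (\ref{consist}), $\phi_1$ is analytic at $0$ and $\phi_1(0)=b^\top\one=1$. The two symmetries follow from $z(-x,-\epsilon)=\overline{z(x,\epsilon)}$ for real arguments.

Now let $x\to\infty$. By (\ref{infty}), $g$ and $G^\pm$ are $\cO(1/x)$. By (\ref{infty}) and (A3), $f$, $F$, $C$ and $\partial_\epsilon C$ are $\cO(x)$, and they are bounded if $\det\Theta((-1)^k)\ne0$. This completes (a).

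The same estimates show that the term with square brackets in (\ref{phi2}) is bounded. Moreover, $C^--C=\cO(1)$ and $b^\top G^-=-rg^\top+\cO(x^{-2})$. Since $g^\top C=1$, we obtain $g^\top C^-=1+\cO(1/x)$ and $b^\top G^-C=-r+\cO(1/x)$. Hence
\begin{align*}
\phi_2=-\frac{\imath}{1-r^{-2}}+\cO(1),
\end{align*}
and (\ref{infty}) gives (b). $\hfill\square$

\begin{lemma}\label{lem-order}
If the method has order at least three, then
\begin{align*}
\phi_1(x)=1+\cO(x^3),\qquad\phi_2(x)=-\frac1{2x}+\cO(x^2)\qquad\text{as }x\to0.
\end{align*}
\end{lemma}
{\em Proof.} For $(x,\epsilon)$ near $(0,0)$, exactly two eigenvalues $z_1,z_2$ of $\cM$ are near $1$. The symmetric expressions $S=\log z_1+\log z_2$ and $D=(\log z_1-\log z_2)^2$ are analytic in $(x,\epsilon)$. On each ray in the sector $x>\epsilon>0$, the order condition and the symmetry of the spectrum give $\log z_{1,2}=\mp\imath\sqrt{x^2-\epsilon^2}+\cO(x^4)$. A homogeneous polynomial that vanishes on a sector is zero. Hence the Taylor series of $S$ has no terms of degree below four, and that of $D+4(x^2-\epsilon^2)$ has none of degree below five.

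For small $x>0$ and complex $|\epsilon|\le x/2$, the root (\ref{root}) is therefore analytic in $\epsilon$, and
\begin{align*}
\log z=\tfrac12(S+\sqrt D)=-\imath x\sqrt{1-\epsilon^2/x^2}+\cO(x^4)
\end{align*}
uniformly. By Cauchy's estimates, the coefficients of $\epsilon$ and $\epsilon^2$ in $\log z$ are $\cO(x^3)$ and $\imath/(2x)+\cO(x^2)$. By (\ref{bgexp}) and (\ref{root}), they equal $\imath(1-\phi_1)$ and $-\imath\phi_2$. $\hfill\square$

\medskip
At a regular real point, (\ref{modulus}) turns stability directly into a sign condition. At the other real points, the principal root collides with its conjugate or with undamped parasitic roots, and $\phi_j$ may have a pole. The next lemma treats all such collisions together. We use Vesentini's theorem that $\log\spr$ of an analytic matrix function is subharmonic \cite[Section 6.4]{Ransford}. Through companion matrices, it also applies to the largest root of a monic polynomial with analytic coefficients.

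\begin{lemma}\label{lem-sign}
Let the method be stable at the constant state. Let $j=1$, or let $j=2$ and $\phi_1\equiv1$. Then, for every $x_0>0$,
\begin{align*}
\limsup_{x\to x_0,\ x\in\mathbb{C}_+}\Im\phi_j(x)\le0.
\end{align*}
\end{lemma}
{\em Proof.} Choose $0<\delta<x_0/2$ so that every point with $0<|x-x_0|\le2\delta$ is regular. Let $\epsilon\to0$ through positive values for which $\spr\cM(x,\epsilon)\le1$ on $[x_0-2\delta,x_0+2\delta]$.

On the annulus $\delta/2\le|x-x_0|\le2\delta$, the root $z(x,\epsilon)$ is simple and analytic for small $\epsilon$. Let $\sigma_\epsilon(x)$ be the largest modulus of the other eigenvalues. Then $\log^+\sigma_\epsilon$ is continuous and subharmonic, and it vanishes on the two real segments. It tends to zero uniformly on the upper half of the annulus, because there the other eigenvalues of $\cM(x,0)$ lie in the closed unit disc. By the maximum principle, $\log^+\sigma_\epsilon\le o(1)\,w$, where $w$ is the harmonic measure of the two curved sides of the half-annulus.

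Consider the upper semicircle $|x-x_0|=\delta$. By reflection, $w\le c_1\Im x$ there, whereas $\log|r|\ge c\Im x$. Thus $\sigma_\epsilon\le|r|$ on the semicircle for small $\epsilon$. Also $\Im\Phi=\epsilon^j\Im\phi_j+\cO(\epsilon^{j+1})$. By (\ref{modulus}), the function
\begin{align*}
\psi_\epsilon(x)=\log\spr\cM(x,\epsilon)-\log|r(x)|
\end{align*}
is at most $c_2\epsilon^j$ on the semicircle.

The function $\psi_\epsilon$ is subharmonic in the upper half-disc of radius $\delta$, continuous on its closure, and nonpositive on the diameter. Therefore $\psi_\epsilon\le c_2\epsilon^jw_0$, where $w_0$ is the harmonic measure of the semicircle. At a fixed interior point we have $\Im\Phi\le\psi_\epsilon$. Dividing by $\epsilon^j$ and passing to the limit gives $\Im\phi_j\le c_2w_0$. Since $w_0(x)\to0$ as $x\to x_0$, the lemma follows. $\hfill\square$

\subsection{Proof of Theorem \ref{thm-barrier}}

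Say that a rational function $q$ is \emph{passive} on an open real interval if its poles there are simple with negative residues and $\Im q\ge0$ at the remaining points. By the Laurent expansion, this holds whenever $\liminf\Im q\ge0$ as each point of the interval is approached from $\mathbb{C}_+$. On $(0,\infty)$, passivity is preserved by division by $x$, and by adding a real constant or a real multiple of $1/x$.

If $q$ is passive on $\mathbb{R}$ and has no poles in $\mathbb{C}_+\cup\{\infty\}$, then
\begin{align}\label{herglotz}
\Im q\ge0\quad\text{in }\mathbb{C}_+.
\end{align}
To see this, subtract the terms belonging to the real poles. Each is real on $\mathbb{R}$ and has positive imaginary part in $\mathbb{C}_+$, and the minimum principle applies to the remainder.

\medskip
(a) Put
\begin{align*}
q_1(x)=\frac{1-\phi_1(x)}{x}.
\end{align*}
By Lemma \ref{lem-analytic}(a), $q_1$ has no poles in $\mathbb{C}_+\cup\{0\}$, vanishes at infinity, and satisfies $q_1(-\bar x)=-\overline{q_1(x)}$. It is passive on $(0,\infty)$ by Lemma \ref{lem-sign}. By symmetry and by continuity at $0$, it is passive on $\mathbb{R}$. Hence it satisfies (\ref{herglotz}).

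In the expansion $q_1=-c/x+\cO(x^{-2})$ at infinity we must then have $c\ge0$. Thus $\phi_1(\infty)=1+c\ne0$, and Lemma \ref{lem-analytic}(a) gives $\det\Theta((-1)^k)=0$. Since $\Theta(1)$ is invertible, $k$ is odd.

\medskip
(b) Suppose that the order is at least three. Lemma \ref{lem-order} gives $q_1=\cO(x^2)$ at $0$. Near a real zero of finite order two or more, the imaginary part of an analytic function takes both signs in $\mathbb{C}_+$. Hence $q_1\equiv0$, that is, $\phi_1\equiv1$. Now put
\begin{align*}
q_2(x)=-\phi_2(x)-\frac1{2x}-\frac{x}{4\tr A^{-1}}.
\end{align*}
By Lemmas \ref{lem-analytic}(b) and \ref{lem-order}, $q_2$ has no poles in $\mathbb{C}_+\cup\{0,\infty\}$ and satisfies $q_2(-\bar x)=-\overline{q_2(x)}$. Lemma \ref{lem-sign} with $j=2$ shows, as before, that $q_2$ is passive on $\mathbb{R}$. So $q_2$ satisfies (\ref{herglotz}). But Lemma \ref{lem-order} gives
\begin{align*}
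\Im q_2(\imath t)=-\frac{t}{4\tr A^{-1}}+\cO(t^2)<0
\end{align*}
for small $t>0$, a contradiction. $\hfill\square$

\begin{remark}
For the relaxation scheme, (\ref{phi1}) and (\ref{phi2}) give $\phi_1\equiv1$ and $\phi_2=-1/(2x)-x/8$. Thus $q_1\equiv q_2\equiv0$, and the scheme is extremal at both steps of the proof. The matrix $L$ enters the proof only through $L\one=0$ and the eigenvalue $\lambda$. The theorem therefore applies equally to the classical Laplacian, to spectral discretizations, and to higher dimensions.
\end{remark}

\section{Growth rates for damped rules}\label{sec-damped}

By Theorem \ref{thm-barrier}(a), no damped rule is stable at the constant state. We now measure this instability and show that it occurs in the nonlinear scheme on any fixed interval. By (\ref{modulus}), the mode at a regular real point $x$ grows at the rate $\mu\Gamma(x)+\cO(\tau)$ per unit time, where $\Gamma=\Im\phi_1$.

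\begin{theorem}\label{thm-damped}
Let Method \ref{method} have a damped rule. Then
\begin{align}\label{sumrule}
\int_0^\infty\Gamma(x)\,\frac{dx}{x}=\frac\pi2.
\end{align}
Fix the equation, the period $\ell$ and the constant state $\varphi$. There are positive constants $c,c',X,\delta,\tau_0$ such that the following holds for every $\tau<\tau_0$ and every periodic grid with $\tau\lambda_{\max}(L)\ge X$.
\begin{itemize}
\item[(a)] The scheme linearized at (\ref{background}) has a mode with $|z|\ge e^{c\tau}$.
\item[(b)] There are starting values, within $c'\tau^{1/2+\delta}$ of (\ref{background}) in the maximum norm, such that
\begin{align*}
\mathcal{H}(u^0)\le c'\tau^{2\delta}\qquad\text{and}\qquad\mathcal{H}(u^n)\ge c\,\tau^{-2\delta}
\end{align*}
for some $n$ with $n\tau\le c'\log(1/\tau)$.
\end{itemize}
\end{theorem}
{\em Proof.} By Lemma \ref{lem-analytic}(a), $\phi_1$ is analytic in the closed upper half-plane and vanishes at infinity. Cauchy's theorem gives $\mathrm{p.v.}\!\int_{\mathbb{R}}\phi_1(x)x^{-1}dx=\imath\pi\phi_1(0)=\imath\pi$. Since $\Gamma$ is odd, (\ref{sumrule}) follows.

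(a) By (\ref{sumrule}), there is a compact interval $[X_0,X]\subset(0,\infty)$ of regular points, with $X_0<X$, on which $\Gamma>0$. The condition $\tau(\lambda+\mu)\in[X_0,X]$ places $(\lambda/\gamma)^{1/\alpha}$ in an interval whose length tends to infinity as $\tau\to0$. The corresponding numbers for the eigenvalues (\ref{eigs}) start at $0$ and have gaps of at most $2\pi/\ell$. Since $\tau\lambda_{\max}\ge X$, some eigenvalue meets the condition, and (\ref{modulus}) proves (a).

(b) The eigenvector of this mode is bounded and has $a_+=1$ and $a_-=\cO(\tau)$. Adding its conjugate gives a solution of (\ref{lin}) with $|a^n|\ge\frac12e^{cn\tau}$. Take $\chi$ to be a grid cosine, and perturb all starting values by $\eta$ times this solution.

We use the Wiener norm, which is the sum of the moduli of the discrete Fourier coefficients. It is submultiplicative, invariant under conjugation, and dominates the maximum norm. In this norm $r(\tau L)$ is an isometry and $G(\tau L)$ is uniformly bounded. Write (\ref{rk}) as
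\begin{align*}
\mathbf{U}^n=G(\tau L)\bigl(\one u^n-\imath\tau A(\mathbf{V}^n\mathbf{U}^n)\bigr),\qquad
u^{n+1}=r(\tau L)u^n-\imath\tau b^\top G(\tau L)(\mathbf{V}^n\mathbf{U}^n).
\end{align*}
For bounded $\mathbf{V}^n$ and small $\tau$, the first equation is solvable by a Neumann series. Since the rule is damped, $\mathbf{V}^n$ is a combination of earlier values of $\mathcal{F}$ and of the starting potentials, with exponentially decaying weights.

Let $d_n$, $d_n^U$ and $d_n^V$ be $\eta$ plus the largest deviations of $u$, $\mathbf{U}$ and $\mathbf{V}$ from (\ref{background}) up to step $n$. As long as these numbers are at most $1$,
\begin{align*}
d_n^V\le c_1(d_n+d_{n-1}^U),\qquad d_n^U\le c_1d_n+c_1\tau(d_n^U+d_n^V),\qquad d_{n+1}\le d_n+c_1\tau(d_n^U+d_n^V).
\end{align*}
For small $\tau$ this gives $d_n^U+d_n^V=\cO(d_n)$ and $d_{n+1}\le(1+c_2\tau)d_n$.

The difference between the nonlinear deviation and the linear one has zero starting values. It satisfies the linearized equations with sources $\cO(d_n^2)$ in the rule and $\cO(\tau d_n^2)$ in the other two equations. Let $e_n$ be the largest norm of its $u$-component up to step $n$. After enlarging $c_2$, the same estimates give $e_{n+1}\le(1+c_2\tau)e_n+c_2\tau d_n^2$. Therefore
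\begin{align*}
d_n=\cO(\eta e^{c_2n\tau}),\qquad e_n=\cO(\eta^2e^{2c_2n\tau}).
\end{align*}

Choose $\delta=c/(16c_2)$ and $\eta=\tau^{1/2+\delta}$, and let $n$ be the first index with $n\tau\ge\log(1/\tau)/(8c_2)$. Then $d_n=o(1)$, so the estimates remain valid, and $e_n=o(\eta)$. The linear mode has amplitude at least $\frac12\varphi\,\tau^{1/2-\delta}$. Since $\lambda$ is of exact order $1/\tau$, the quantity $\langle Lu^n,u^n\rangle$ is bounded below by a constant times $\tau^{-2\delta}$. Initially, $\mathcal{H}(u^0)=\cO(\eta^2/\tau)=\cO(\tau^{2\delta})$. Decreasing $c$ if necessary completes the proof. $\hfill\square$

\begin{remark}
For the extrapolated Crank--Nicolson scheme, (\ref{phi1}) gives $\Gamma(x)=16x^3/(4+x^2)^2$. The maximum is $3\sqrt3/8$, at $x=2\sqrt3$. By (\ref{sumrule}), more stages or a more accurate damped rule can redistribute the growth over the frequencies but cannot remove it. There is no conflict with convergence on bounded time intervals, because the rates are bounded. The theorem gives a possible mechanism for the energy blow-up reported in \cite{HW}.
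\end{remark}

\section{The stable one-stage schemes}\label{sec-one}

We now show that the barrier is attained. Consider Method \ref{method} with $k=1$ and a rule that uses the densities at the time levels:
\begin{align}\label{cn}
\imath\frac{u^{n+1}-u^n}{\tau}=(L+V^n)\frac{u^{n+1}+u^n}{2},\qquad\sum_{l=0}^m\Theta_lV^{n-l}=\kappa\sum_{l=0}^mf_l|u^{n-l}|^2.
\end{align}
For Dirichlet conditions, each step is one Toeplitz-plus-diagonal system. With $f(z)=\Theta(z)^{-1}\sum_lf_lz^{-l}$, define
\begin{align*}
s=\frac{z-1}{z+1},\qquad R(s)=(1-s)f\Bigl(\frac{1+s}{1-s}\Bigr),\qquad\Pi(s)=\frac{R(s)-1+2s^2}{s}.
\end{align*}
By (A2) and (A3), $R$ is analytic at $0$ and in $\Re s>0$, with $R(0)=1$ and $R(1)=0$.

Let $L$ be admissible and let $\varphi$ be any ground state. Put
\begin{align*}
\nu=\frac{\tau\mu}2,\qquad Y=\frac\tau2K,\qquad N=(1+\nu^2)I+\nu Y,\qquad\cE=\tau\kappa\diag(\varphi^2).
\end{align*}
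Then $u^n=e^{-\imath n\vartheta}\varphi$ and $V^n=\kappa\varphi^2$ solve (\ref{cn}) when $\tan(\vartheta/2)=\nu$. Substitute $u^n=e^{-\imath n\vartheta}(\varphi+a^n)$ and $V^n=\kappa\varphi^2+W^n$, and linearize. Using $(1-\imath\nu)((1+\imath\nu)I+\imath Y)=N+\imath Y$, we find
\begin{align*}
N(a^{n+1}-a^n)+\imath Y(a^{n+1}+a^n)+\imath\tau\varphi W^n=0,\qquad\sum_l\Theta_lW^{n-l}=2\kappa\varphi\sum_lf_l\Re a^{n-l}.
\end{align*}
A \emph{growing mode} is a nonzero solution $(\Re a^n,\Im a^n,W^n)=z^n(\xi,\zeta,W)$ of the complexified system with $|z|>1$. For such a mode, $\Re s>0$, $W=2\kappa f(z)\varphi\xi$, and
\begin{align}\label{mode}
sN\xi=Y\zeta,\qquad sN\zeta+Y\xi+R(s)\cE\xi=0.
\end{align}

At the constant state, $\cE=2\nu I$. For an eigenvalue $\lambda$ of $L$ and $y=\tau\lambda/2$, the determinant of (\ref{mode}) is then
\begin{align}\label{charfun}
P(s,y)=(1+\nu^2+\nu y)^2s^2+y^2+2\nu yR(s).
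\end{align}
Since $P(1,y)>0$, every zero with $\Re s>0$ corresponds to a finite $z$ and gives a growing mode.

\begin{lemma}\label{lem-arg}
Suppose that $P(s,y)\ne0$ for $\Re s>0$ and $y>0$. Let $\arg P$ be the continuous branch that vanishes for real $s$. Then $\arg P\ge0$ in the quadrant $\mathcal{Q}=\{\Re s>0,\ \Im s>0\}$.
\end{lemma}
{\em Proof.} The function $P$ is continuous and nonzero on the convex set $\{\Re s>0,\ y\ge0\}$. It has a continuous argument there with $\arg P(s,0)=2\arg s$, and this argument vanishes for real $s$.

Fix $s\in\mathcal{Q}$. The quantity
\begin{align*}
\Im\frac{P(s,y)}{ys^2}=y\Im(s^{-2})+2\nu\Im\frac{R(s)}{s^2}
\end{align*}
is strictly decreasing in $y$. Once $\arg P-2\arg s$ has taken the value $-\pi/2$, this quantity stays negative, so the value $-\pi$ is never reached. Hence $\arg P>2\arg s-\pi$.

For fixed $y$, the function $\arg P$ is thus harmonic and bounded below in $\mathcal{Q}$. Its lower limit is nonnegative at every boundary point except possibly $0$ and $\infty$. Lindelöf's minimum principle allows finitely many exceptional points, and gives the claim. $\hfill\square$

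\begin{theorem}\label{thm-class}
For a scheme (\ref{cn}) satisfying (A2) and (A3), the following are equivalent.
\begin{itemize}
\item[(a)] For arbitrarily small values of $\tau\mu$, the constant state has no growing mode for any $\lambda>0$.
\item[(b)] The function $\Pi$ is positive real, that is, $\Re\Pi(s)\ge0$ for $\Re s>0$.
\item[(c)] For every admissible $L$, every ground state and every $\tau>0$, there is no growing mode.
\end{itemize}
The relaxation scheme has these properties and has order two. Hence Theorem \ref{thm-barrier}(b) is sharp.
\end{theorem}
{\em Proof.} (a)$\Rightarrow$(b). For $y=(1+\nu^2)/\nu$, formula (\ref{charfun}) reads
\begin{align*}
\frac{P(s,y)}{y^2}=1+\frac{2\nu^2}{1+\nu^2}\bigl[R(s)+2(1+\nu^2)s^2\bigr].
\end{align*}
Fix $s\in\mathcal{Q}$. For small $\nu$, the right-hand side is close to $1$ on the segment from $1$ to $s$, so the branch in Lemma \ref{lem-arg} is the principal one there. Letting $\nu\to0$, we see that $J=R-1+2s^2$ satisfies $\Im J\ge0$ in $\mathcal{Q}$.

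Since $J(0)=0$ and $J(1)=1$, the function $J$ is not constant, and so $\Im J>0$ in $\mathcal{Q}$. By the Cauchy--Riemann equations, $J$ is increasing, and hence positive, on $(0,\infty)$. The bounded harmonic function $\arg J-2\arg s$ has nonpositive upper limits on both sides of $\mathcal{Q}$. Therefore $0<\arg J\le2\arg s$, and $\Pi=J/s$ satisfies $|\arg\Pi|\le\arg s<\pi/2$ in $\mathcal{Q}$. Reflection in the real axis gives (b).

(b)$\Rightarrow$(c). Suppose that there is a growing mode. Then $\xi\ne0$, since otherwise $W$ and $\zeta$ vanish too. The matrices $N$ and $Y$ commute, so $\xi$ lies in the range of $Y$ by (\ref{mode}). With the pseudoinverse $Y^\dagger$, put
\begin{align*}
n_0=\langle N^2Y^\dagger\xi,\xi\rangle,\qquad y_0=\langle Y\xi,\xi\rangle>0,\qquad e_0=\langle\cE\xi,\xi\rangle\ge0.
\end{align*}
Take the inner product of the second equation in (\ref{mode}) with $\xi=YY^\dagger\xi$, and use the first equation. This gives
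\begin{align}\label{scalar}
n_0s^2+y_0+e_0R(s)=0.
\end{align}
For $y>0$ we have $(1+\nu^2+\nu y)^2/y>4\nu$. Lemma \ref{lem-ground} gives $e_0\le2\nu\|\xi\|^2$. Hence $n_0>2e_0$. After division by $s$, (\ref{scalar}) becomes
\begin{align*}
(n_0-2e_0)s+\frac{y_0+e_0}{s}+e_0\Pi(s)=0.
\end{align*}
This is impossible, because the left-hand side has positive real part.

(c)$\Rightarrow$(a). Every $\lambda>0$ is an eigenvalue (\ref{eigs}) for a suitable grid.

For relaxation, $f=1+s$, $R=1-s^2$ and $\Pi=s$. For fixed $\lambda$ and $\mu$, the zeros of (\ref{charfun}) are $s=\pm\frac\imath2\tau\omega+\cO(\tau^3)$, which gives order two. $\hfill\square$

\begin{remark}
Relaxation also has no growing mode at any positive standing wave $(\varphi_1e^{-\imath\mu_1t},\varphi_2e^{-\imath\mu_2t})$ of the semi-discrete coupled system, provided that $0\le\beta\le1$. In that case (\ref{mode}) holds with block diagonal $N$ and $Y$, and with
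\begin{align*}
\cE=\tau|\rho|\begin{bmatrix}\diag(\varphi_1^2)&\beta\diag(\varphi_1\varphi_2)\\ \beta\diag(\varphi_1\varphi_2)&\diag(\varphi_2^2)\end{bmatrix}.
\end{align*}
The proof of Lemma \ref{lem-ground} applies to each block and gives $|\rho|\varphi_j^2\le\mu_j$. Hence $0\le e_0\le2\tau\sum_j\mu_j\|\xi_j\|^2<n_0$. Equation (\ref{scalar}) becomes $(n_0-e_0)s^2+y_0+e_0=0$, whose roots are purely imaginary.
\end{remark}

\section{Instability of the LICD scheme}\label{sec-licd}

On the subspace $v=u$, the LICD scheme used in \cite{WXY,ZYC} is
\begin{align}\label{licd}
\imath\frac{u^{n+1}-u^{n-1}}{2\tau}=(L+\kappa|u^n|^2)\frac{u^{n+1}+u^{n-1}}2.
\end{align}
It is not of the form (\ref{rk}) and needs a separate argument. Its behaviour at plane waves, for $\alpha=2$, was analysed in \cite{DO}. We treat the Toeplitz discretization, whose ground states are not explicit. Let $M\ge2$, and let $\lambda_2(L)$ denote the second smallest eigenvalue of $L$.

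\begin{theorem}\label{thm-licd}
Let $L$ be admissible, and let $\varphi$ be a ground state with $\mu\ge\lambda_2(L)$. For every $\tau>0$, the scheme (\ref{licd}), linearized at its solution $e^{-\imath n\vartheta}\varphi$ with $\tan\vartheta=\tau\mu$, has a mode with multiplier $-e^\sigma$ and $\sigma>0$. For $\tau\le1$ one may take $\sigma\ge c\tau$, where $c>0$ depends on $L$, $\kappa$ and $\varphi$ but not on $\tau$. For the Toeplitz matrix, the hypothesis holds on every grid if
\begin{align}\label{masscond}
\kappa\|\varphi\|^2\ge\gamma(2\pi)^\alpha\ell^{1-\alpha}.
\end{align}
\end{theorem}
{\em Proof.} In this proof put $\nu=\tau\mu$ and $Y=\tau K$, and define $N$ and $\cE$ by the same formulas as in Section \ref{sec-one}. The linearized scheme is
\begin{align*}
N(a^{n+1}-a^{n-1})+\imath Y(a^{n+1}+a^{n-1})+4\imath\cE\Re a^n=0.
\end{align*}
For $a^n=(-e^\sigma)^n(\xi+\imath\zeta)$ with real $\xi$ and $\zeta$, it reduces to
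\begin{align}\label{licdmode}
\sinh\sigma\,N\xi=\cosh\sigma\,Y\zeta,\qquad\sinh\sigma\,N\zeta+\cosh\sigma\,Y\xi-2\cE\xi=0.
\end{align}
Let $Z(\sigma)$ be the compression to $\varphi^\perp$ of the symmetric matrix
\begin{align*}
\sinh\sigma\tanh\sigma\,N^2Y^\dagger+\cosh\sigma\,Y-2\cE.
\end{align*}
It is positive definite for large $\sigma$. The span of the two lowest eigenvectors of $L$ contains a unit vector $\xi_0\perp\varphi$, and
\begin{align*}
\langle Z(0)\xi_0,\xi_0\rangle=\tau\langle(L-\mu-\kappa\varphi^2)\xi_0,\xi_0\rangle=-c_0\tau,
\end{align*}
with $c_0>0$ independent of $\tau$. Hence $Z(\sigma)\xi=0$ for some $\sigma>0$ and some nonzero $\xi\perp\varphi$. For $c,\tau\le1$ we have $\langle Z(c\tau)\xi_0,\xi_0\rangle=-c_0\tau+\cO(c^2\tau)$. So $\sigma\ge c\tau$ can be arranged if $c$ is small.

Put $\zeta=\tanh\sigma\,NY^\dagger\xi+t\varphi$. The first equation in (\ref{licdmode}) holds for every real $t$, and so does the component of the second equation in $\varphi^\perp$. Since $N\varphi=(1+\nu^2)\varphi$, the remaining component holds for a suitable $t$.

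Now let $L$ be the Toeplitz matrix, and let $L_2$ be the three-point Dirichlet matrix for $-\Delta$. Jensen's inequality, applied to the symbols, gives $\langle L\xi,\xi\rangle\le\gamma\langle L_2\xi,\xi\rangle^{\alpha/2}$ for unit vectors $\xi$. By the min-max principle,
\begin{align*}
\lambda_2(L)\le\gamma\lambda_2(L_2)^{\alpha/2}\le\gamma(2\pi/\ell)^\alpha.
\end{align*}
On the other hand, $\mu\|\varphi\|^2\ge\kappa\|\varphi^2\|^2\ge\kappa\|\varphi\|^4/\ell$. Thus (\ref{masscond}) implies $\mu\ge\lambda_2(L)$. $\hfill\square$

\begin{remark}
At the constant state, (\ref{licdmode}) gives $\sigma/\tau\to\sqrt{\lambda(2\mu-\lambda)}$ for $0<\lambda<2\mu$. This is the modulational growth rate of the attractive equation: the difference between even and odd time levels sees the nonlinearity with the opposite sign. The coupled experiment in \cite{ZYC} has $\gamma=1$, $\kappa=4$, $\ell=40$, and mass about $2$ in each component. A ground state with these parameters satisfies (\ref{masscond}) for every $1<\alpha\le2$. This does not affect the solver comparisons there, but it shows that accurate linear solves cannot by themselves make the scheme stable over long times.
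\end{remark}

\section{Concluding remarks}\label{sec-concl}

For the schemes of Method \ref{method}, stability at the repulsive constant state without a restriction $\tau=\cO(h^\alpha)$ limits the order to two and requires an undamped alternating mode in the prediction. The relaxation scheme attains this limit. It has no growing mode at any ground state, and, like the LICD scheme, it needs one Toeplitz-plus-diagonal solve per component and step.

Several questions are not settled here. First, the positive results concern spectral stability at ground states. We make no claim about bounds in norm, nonlinear stability, or general time-dependent solutions. Second, for undamped rules the barrier gives growing modes but no lower bound on their rates. Third, the barrier does not cover rules with complex or step-dependent coefficients, rules with singular $\Theta(1)$, spatial filters, negative Runge--Kutta weights, several successive solves per step, or global corrections such as those in \cite{RK}. By Theorem \ref{thm-barrier}, a stable scheme of higher order must lie outside the class studied here, and these are natural places to look for one.

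\end{document}
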